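# The Monge Gap Under a Change of Measure: Sharp Exponents for Every Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

The Monge gap $\mathcal M_\rho^c(T)$ measures how far a map $T$ is from moving a reference measure $\rho$ optimally. Uscidda and Cuturi (2023) showed that a vanishing gap passes from $\rho$ to every measure $\mu$ with smaller support. A trained map, however, only has a small gap. We determine how much optimality survives in that case. For the quadratic cost and a reference density bounded below on a convex domain, we prove
$$\mathcal M_\mu(T)\le C\,\|T\|_{C^s}^{1-\theta}\,\mathcal M_\rho(T)^{\theta}$$
for all $\mu$ on a fixed interior set, discrete measures included, with an extra logarithm in one critical regime. We find the best exponent $\theta$ for every smoothness $s>0$ and every dimension $d$. It follows the usual interpolation rate $s/(s+d)$ only up to $s=2$. As $s\to\infty$, it tends to $2/(d+1)$ if $d\ge2$ and to $4/5$ if $d=1$. Over all smooth costs, and for $d\ge2$, the best exponent stops at $2/(d+2)$.

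## 1 Introduction

A transport map is often fitted on one distribution and then applied to others, such as a test batch, a subpopulation, or data lying near a manifold. Exact optimal transport (OT) maps are well suited to this, because their optimality is a property of their graph. One would like a similar guarantee for the approximate maps that neural solvers return.

**The Monge Gap and the Transfer of Optimality.** Uscidda and Cuturi (2023) train an unconstrained network $T$ by penalizing its suboptimality $\mathcal M^c_\rho(T)$ under a reference measure $\rho$. Their main result, Proposition 3.3, justifies the method: for continuous $T$,
$$\mathcal M^c_\rho(T)=0\ \text{ and }\ \mathrm{Spt}(\mu)\subset\mathrm{Spt}(\rho)\quad\Longrightarrow\quad\mathcal M^c_\mu(T)=0 .$$

**On the limitations of an exact statement.** Training does not reach a zero gap, and the implication gives no estimate for a positive one. Comparing densities does not help, since $\mu$ may be singular. The smoothness of $T$ does help, because a violation of optimality at a few points must then spread to a set that $\rho$ can see. Averaging captures this up to order two. Higher orders would require signed kernels, and these destroy the inequalities that define optimality.

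**Contributions.** We replace the implication by an inequality with the best possible exponent.

- For smooth costs and $C^s$ maps with $s\le2$, a short duality argument gives the exponent $s/(s+d)$ (Proposition 3.1). For $d\ge2$, further smoothness brings nothing in this generality.
- Our main result is the optimal exponent for the quadratic cost, for all $s$ and $d$ (Theorem 3.2). The map need not be a gradient, monotone or injective.
- We deduce an error bound for learned maps that requires no regularity of the source, the target or the optimal plan (Corollary 4.1).
- We construct examples matching every exponent in Theorem 3.2, in which $\mu$ has only two atoms (§6).

## 2 Background on the Monge gap

**Definition and duality.** Let $\Omega\subset\mathbb R^d$ be compact, and let $c:\mathbb R^d\times\mathbb R^d\to\mathbb R$ and $T:\Omega\to\mathbb R^d$ be continuous. Write $\Pi(\mu,\nu)$ for the set of couplings and $W_c(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi$. The Monge gap is
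$$\mathcal M^c_\rho(T)=\int c(x,T(x))\,d\rho(x)-W_c(\rho,T\sharp\rho).\tag{1}$$
There are continuous optimal dual potentials for $(\rho,T\sharp\rho)$ satisfying
$$\varphi(x)=\min_{y\in T(\Omega)}c(x,y)-\psi(y),\qquad\psi(y)=\min_{x\in\Omega}c(x,y)-\varphi(x)$$
(Santambrogio, 2015, Proposition 1.11 and Theorem 1.39). Set $g(x)=c(x,T(x))-\varphi(x)-\psi(T(x))$. Strong duality for $\rho$ and weak duality for any $\mu\in\mathcal P(\Omega)$ give
$$g\ge0,\qquad\int g\,d\rho=\mathcal M^c_\rho(T),\qquad\mathcal M^c_\mu(T)\le\int g\,d\mu.\tag{2}$$

**Quadratic cost.** For $c=\frac12|x-y|^2$ we drop the superscript. Given a continuous function $u$, define
$$G_u(x,y)=u(x)+T(x)\cdot(y-x)-u(y),\qquad m(x,y)=(T(x)-T(y))\cdot(y-x).$$
Every coupling of $\mu$ and $T\sharp\mu$ is the law of $(Y,T(X))$ for some $X,Y\sim\mu$. Hence
$$\mathcal M_\mu(T)=\max_{\gamma\in\Pi(\mu,\mu)}\int T(x)\cdot(y-x)\,d\gamma\ \le\int\max_{y\in\mathrm{Spt}(\mu)}G_u(x,y)\,d\mu(x).\tag{3}$$
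In particular, the gap is positively homogeneous in $T$, and equals $m(x,y)_+/2$ for the uniform measure on $\{x,y\}$. The function $\phi=\frac12|\cdot|^2-\varphi$ is convex, and
$$g(x)=\max_{y\in\Omega}G_\phi(x,y),\qquad m(x,y)=G_\phi(x,y)+G_\phi(y,x)\le g(x)+g(y).\tag{4}$$

**Setting.** Except in Proposition 3.1(i), $\Omega$ is convex and $\rho\ge\rho_0\mathcal L_d$ on $\Omega$, where $\rho_0>0$ and $\mathcal L_d$ is Lebesgue measure. We fix a compact convex set $K\subset\operatorname{int}\Omega$ with nonempty interior. We write $C^s=C^{n,s-n}(\Omega)$ with $n=\lceil s\rceil-1$, and $\langle f\rangle_I$ for the mean of $f$ on $I$. The constants in $\lesssim$ and $\asymp$ depend only on fixed data such as $s,\Omega,K,\rho_0$.

## 3 Transferring the Monge Gap

### 3.1 General Costs.

For $x'\in\Omega$ and $y'\in T(\Omega)$, let $F_{x',y'}(x)=c(x,T(x))-c(x,y')-c(x',T(x))$. By compactness, these functions share a modulus of continuity $\omega$.

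**Proposition 3.1.**

*(i) If $\mathrm{Spt}(\mu)\subset\mathrm{Spt}(\rho)$, then for all $h>0$,*
$$\mathcal M^c_\mu(T)\le\omega(h)+\frac{\mathcal M^c_\rho(T)}{\inf_{x\in\mathrm{Spt}(\mu)}\rho(B(x,h))}.$$

*(ii) If $c$ is twice continuously differentiable, $0<s\le2$ and $\|T\|_{C^s}\le R$, then $\mathcal M^c_\mu(T)\lesssim\mathcal M^c_\rho(T)^{s/(s+d)}$ for all $\mu\in\mathcal P(K)$. The constant also depends on $c$ and $R$.*

*Proof.* We have $g=\max_{x',y'}[F_{x',y'}+\varphi(x')+\psi(y')]$, so $g$ has modulus $\omega$. Comparing $g(x)$ with its $\rho$-mean on $B(x,h)$ and using (2) gives (i).

In (ii), the $F_{x',y'}$ are bounded in $C^s$. Choosing $(x',y')$ optimal at $x$ yields
$$g(x)\le\tfrac12\big(g(x+z)+g(x-z)\big)+C|z|^s.\tag{5}$$
Averaging over $|z|\le h$ gives $g\lesssim h^{-d}\mathcal M^c_\rho(T)+h^s$ on $K$ for small $h$. This also holds for large $h$, since $g$ is bounded. Optimize in $h$ and use (2). ∎

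The infimum in (i) is positive by compactness, so letting $h\to0$ recovers the result of Uscidda and Cuturi.

### 3.2 The Quadratic Case.

For $s\le2$, set $\theta=s/(s+d)$. For $s>2$, set $a=\min(s-2,1)$, $b=2-a(d-1)/2$, and
$$\theta=\min\left\{\frac4{d+4},\ \frac{s+\frac2{d+2}(b-1)_+}{\frac{d+1}2\,s+b_+}\right\}.\tag{6}$$
The first entry matters only when $d=1$.

**Theorem 3.2 (Sharp transfer).** *Let $s>0$, $\|T\|_{C^s}\le1$ and $\mathcal M_\rho(T)\le\varepsilon$, with $0<\varepsilon\le1/2$. Then*
$$\sup_{\mu\in\mathcal P(K)}\mathcal M_\mu(T)\ \lesssim\ \delta:=\begin{cases}\varepsilon^\theta\log(1/\varepsilon)&\text{if }s>2\text{ and }b=0,\\ \varepsilon^\theta&\text{otherwise.}\end{cases}\tag{7}$$
*If $\rho$ has a bounded density, (7) fails for every larger exponent, even among measures $\mu$ with two atoms.*

Homogeneity gives the form stated in the abstract. For every $s>2$ one has $\frac2{d+2}<\theta<\frac s{s+d}$. When $s\ge3$, the exponent reads:

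| $d$ | $1$ | $2$ | $3$ | $4$ | $\ge5$ |
|---|---|---|---|---|---|
| $\theta$ | $\min\{\frac45,\frac{3s+2}{3s+6}\}$ | $\frac{4s+1}{6s+6}$ | $\frac s{2s+1}$ | $\frac{2s}{5s+1}$ | $\frac2{d+1}$ |

Sharpness is proved in §6, and Proposition 3.1 covers the upper bound for $s\le2$. In the rest of this section and in Appendix A, we therefore work under the hypotheses of the theorem with $s>2$. Since $\mathcal M_\mu(T)\le\operatorname{diam}\Omega$, we may assume that $\varepsilon$ is small. By (2), $\int_\Omega g\,dx\lesssim\varepsilon$. We fix a compact convex neighborhood $K'\subset\operatorname{int}\Omega$ of $K$.

### 3.3 From a Small Gap to Monotonicity.

We first control pairs of points, with a bound that is summable over scales.

**Lemma 3.3.** *Let $\Theta_j=\sup\{m(x,y)_+:x,y\in K',\ 2^{j-1}<|x-y|\le2^j\}$, with $\sup\emptyset=0$. Then $\sum_{j\in\mathbb Z}\Theta_j\lesssim\delta$.*

*Proof.* Write $y=x+\ell e$ with $|e|=1$, and $f(t)=T(x+te)\cdot e$, so that $m(x,y)=\ell(f(0)-f(\ell))$. Put $q=2/(d+1)$.

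*Step 1: averaging.* The function $z\mapsto m(x+z,y+z)$ has Hessian $O(\ell^{1+a})$. Averaging (4) over $|z|\le\sigma$ gives $m(x,y)\lesssim\sigma^2\ell^{1+a}+\varepsilon\sigma^{-d}$ for small $\sigma$. This also holds for large $\sigma$, since $|m|\lesssim\ell^2$. Optimizing in $\sigma$,
$$m(x,y)\lesssim\big(\varepsilon^2\ell^{(1+a)d}\big)^{1/(d+2)}.\tag{8}$$

Now let $I,J$ be intervals of length at least $h$, in a small fixed neighborhood of $[0,\ell]$, with $t'-t\asymp L$ on $I\times J$. Apply the same argument to $f(t)-f(t')=m(x+te,x+t'e)/(t'-t)$, averaging over $I\times J$ and only over $z\perp e$. The bound becomes $\sigma^2L^a+\varepsilon/(Lh\sigma^{d-1})$, whence
$$\langle f\rangle_I-\langle f\rangle_J\lesssim\big(\varepsilon h^{-1}L^{1-b}\big)^q.\tag{9}$$
For $d=1$, (9) follows directly from (4).

*Step 2: endpoints.* We claim that, for some $c_0>0$ and all small $L$,
$$c_0L^2\sup_{[-L,L]}|f''|\le\langle f\rangle_{[0,L]}-f(0)+C\big(L^s+(\varepsilon L^{-b})^q\big).\tag{10}$$
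Consider the polynomials $p$ of degree less than $s$ with $p(0)=0$, equipped with the $C^2[-1,1]$ norm. By compactness, those of norm one that are nondecreasing on $[0,1]$ satisfy $\int_0^1p\ge2c_0$ for some $c_0>0$.

So each $p$ in the compact set $\{\|p\|=1,\ \int_0^1p\le c_0\}$ admits disjoint closed intervals $I<J$ in $[0,1]$ with $\langle p\rangle_I>\langle p\rangle_J$. This condition is open, so finitely many pairs $(I_i,J_i)$ suffice. By homogeneity, every $p$ satisfies
$$c_0\|p\|\le\int_0^1p+C\max_i\big(\langle p\rangle_{I_i}-\langle p\rangle_{J_i}\big)_+ .$$
Apply this to the Taylor polynomial of $t\mapsto f(Lt)-f(0)$, whose $C^2$ error is $O(L^s)$, and use (9). This proves (10). Reversing the segment gives the analogous bound at $t=\ell$.

Define $\lambda$ by $\lambda^s=(\varepsilon\lambda^{-b_+})^q$. By (6),
$$\lambda^{s+1}\le\lambda^{s+2(b-1)_+/(d+2)}\le\varepsilon^\theta .$$

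*Step 3: $\ell\ge8\lambda$ and $b\le1$.* Choose $L_0\in(\lambda/2,\lambda]$ with $\ell/L_0$ a power of two. Start from $[0,L_0]$, pass through $[\frac32L,2L]$ for $L=L_0,2L_0,\dots,\ell/8$, and then through the images of all these intervals under $t\mapsto\ell-t$. Use (9) for consecutive intervals and (10) at both ends:
$$f(0)-f(\ell)\lesssim\lambda^s+\sum_L(\varepsilon L^{-b})^q\lesssim\delta .$$
The sum is geometric unless $b=0$, where it produces the logarithm. Thus $m(x,y)\lesssim\delta\ell$, and these scales contribute $O(\delta)$.

*Step 4: $\ell\ge8\lambda$ and $b>1$.* Put $h=\lambda(\lambda/\ell)^{(b-1)/(d+2)}$. If $\langle f\rangle_{[0,\lambda]}\ge f(0)$, take $I=[0,\lambda]$. Otherwise (10) gives $|f''|\lesssim\lambda^{s-2}$ on $[-\lambda,\lambda]$, and we take $I=[-h,h]$. In both cases $f(0)\le\langle f\rangle_I+Ch^2\lambda^{s-2}$. Choose $J$ near $\ell$ in the same way. By (9),
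$$f(0)-f(\ell)\lesssim h^2\lambda^{s-2}+(\varepsilon h^{-1}\ell^{1-b})^q=2\lambda^s(\lambda/\ell)^{2(b-1)/(d+2)} .$$
Thus $m(x,y)\lesssim\delta\ell^{1/3}$, and these scales again contribute $O(\delta)$.

*Step 5: $\ell<8\lambda$.* Using (9) and (10) with $L=\ell/8$ gives
$$m(x,y)\lesssim\ell^{s+1}+\varepsilon^q\ell^{1-bq}.$$
The first term sums over dyadic scales to $O(\lambda^{s+1})$. We conclude in three cases.

- If $d\ge3$, then $bq<1$, and the second term also sums to $O(\lambda^{s+1})$.
- If $d\le2$ and $s\le3$, then $\varepsilon=\lambda^{s+d+1}$. We use (8) instead, which sums to $O(\lambda^{s+1})$.
- If $d\le2$ and $s>3$, we use (8) for $\ell\le\varepsilon^{1/(d+4)}$, where it sums to $O(\varepsilon^{4/(d+4)})$. On the remaining scales, the second term sums to $O(\varepsilon^{4/5})$ if $d=1$ and to $O(\varepsilon^{2/3}\log(1/\varepsilon))$ if $d=2$. In the latter case $\theta<2/3$.

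Each of these sums is $O(\delta)$. ∎

### 3.4 From Monotonicity to Cyclical Monotonicity.

Lemma 3.3 has two consequences, stated with a common constant $C_1$. First, integrating $f(0)-f(t)=m(x,x+te)/t$ compares $T(x)\cdot(y-x)$ with the line integral of $T$:
$$T(x)\cdot(y-x)\le\int_{[x,y]}T+C_1\delta\qquad(x,y\in K').\tag{11}$$

Second, long segments can be split. Suppose $\ell=|x-y|>4r$, and choose an integer $j_0\ge2$ with $r\le\ell2^{-j_0}<2r$. The points $\ell2^{-j}$ and $\ell-\ell2^{-j}$, for $1\le j\le j_0$, delimit consecutive intervals $I_1,\dots,I_n$. Their lengths are at least $r$ and form two geometric progressions. Choose any $t_k\in I_k$, and set $t_0=0$, $t_{n+1}=\ell$ and $x_k=x+t_ke$. Then
$$G_u(x,y)\le\sum_{k=0}^nG_u(x_k,x_{k+1})+C_1\delta,\qquad|x-x_1|,\ |x_n-y|\in[r,4r].\tag{12}$$
Indeed, $G_u(x,y)$ minus the sum equals $\sum_{k=1}^nm(x,x_k)(t_{k+1}-t_k)/t_k$. Since $t_{k+1}\le4t_k$, this is at most $8\sum_j\Theta_j$.

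**Proposition 3.4.** *Every cycle $x_1,\dots,x_N,x_{N+1}=x_1$ in $K$ has gain $\sum_iT(x_i)\cdot(x_{i+1}-x_i)\lesssim N\delta$.*

*Proof.* For any $u$, the gain equals $\sum_iG_u(x_i,x_{i+1})$. If $d=1$, take $u'=T$ and apply (11). In higher dimension we must also control the curl of $T$. This is done in Appendix A.2 for $d\ge3$ and in Appendix A.3 for $d=2$. ∎

*Proof of (7).* If $\mu$ is an empirical measure, Birkhoff's theorem shows that the maximum in (3) is attained at a permutation. Splitting it into cycles gives $\mathcal M_\mu(T)\lesssim\delta$. Empirical measures are weakly dense in $\mathcal P(K)$, and $\mu\mapsto\mathcal M_\mu(T)$ is weakly continuous because $T$ and $W_c$ are continuous (Santambrogio, 2015, Theorem 1.51). ∎

## 4 Certifying a Learned Map

The training objective adds a Monge gap to a fitting loss. These two terms control the distance from $T$ to every optimal plan, even when no OT map exists. Here $W_1$ denotes the 1-Wasserstein distance.

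**Corollary 4.1.** *Under the hypotheses of Theorem 3.2 with $s\ge1$, let $\mu\in\mathcal P(K)$ and $\nu\in\mathcal P(\Omega)$. Every plan $\pi\in\Pi(\mu,\nu)$ that is optimal for the quadratic cost satisfies*
$$\int|y-T(x)|^2\,d\pi(x,y)\lesssim\delta+W_1(T\sharp\mu,\nu).$$

*Proof.* Let $(X,Y)\sim\pi$. By gluing, choose $X'\sim\mu$ with $\mathbb E|T(X')-Y|=W_1(T\sharp\mu,\nu)=:W$. Set $Z=X+\tau(Y-T(X))$, with a constant $\tau>0$ so small that $Z\in K'$ and $\tau\operatorname{Lip}(T)\le1/2$.

The average of the laws of $(Z,X)$ and $(X',Z)$ has equal marginals. So (3) and Theorem 3.2, applied on $K'$, give
$$\mathbb E\big[T(Z)\cdot(X-Z)+T(X')\cdot(Z-X')\big]\lesssim\delta .$$
Replacing $T(X')$ by $Y$ costs $O(W)$. Optimality of $\pi$ gives $\mathbb E\,Y\cdot X'\le\mathbb E\,Y\cdot X$. Hence
$$\tfrac\tau2\,\mathbb E|Y-T(X)|^2\le\mathbb E\,(Y-T(Z))\cdot(Z-X)\lesssim\delta+W.\qquad∎$$

We do not claim that the exponent in this corollary is optimal.

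## 5 Related works

**Transfer of optimality.** The closest result is Proposition 3.3 of Uscidda and Cuturi (2023). Its version in Uscidda (2026, Proposition 2.8) also concerns a zero gap. Ronan (2022) shows that exact optimality is inherited by absolutely continuous couplings. We know of no earlier rate that is uniform over $\mu$.

**Nearly optimal plans.** Gigli (2011) and Li and Nochetto (2021) prove stability around an exactly optimal Lipschitz map. Corollary 4.1 extends that type of estimate to smooth maps that are only nearly optimal, and under a different measure. Mérigot (2026), Cazelles et al. (2026), Ford (2026) and Ruan (2026) convert primal or dual gaps into integral errors without a smooth map. They assume a regular source and treat that source or nearby ones, whereas our $\mu$ is arbitrary.

**Borrowed tools.** Lemma A.1 is a variant of the Minty-type arguments of Li and Nochetto (2021) and Carlier (2023). Appendix A.3 adapts three classical ideas: affine normalization from Monge–Ampère theory (Caffarelli, 1990), cocoercivity (Baillon and Haddad, 1977), and the near-embedding of $H^1$ in $L^\infty$ in the plane (Brezis and Gallouët, 1980). That monotonicity is compatible with rates beyond order two is known in univariate approximation (DeVore, 1977).

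## 6 Examples

We prove the sharpness claims. Assume that $\rho$ has a bounded density and, after a translation, that $\bar B(0,\ell_0)\subset K$ with $\ell_0\le1$. Each family below is bounded in $C^s$, which suffices for Theorem 3.2 by homogeneity. Fix a smooth function $\chi:\mathbb R\to[0,1]$, supported in $[-\frac12,\frac12]$ and equal to $1$ near $0$.

### 6.1 Localized Defects.

**Low smoothness.** Let $T(x)=h^s\chi(|x|/h)e_1$ with $h\to0$. Then $m(0,\ell_0e_1)=\ell_0h^s$, while (3) with $u=0$ gives $\mathcal M_\rho(T)\lesssim h^{s+d}$. So no exponent exceeds $s/(s+d)$.

**The line.** For $d=1$, let $T=u'$ with $u(t)=(t^2-h^2)^2$. Then $\max_yG_u(t,y)$ vanishes for $|t|\ge h$ and is $O(h^4)$ otherwise. So $\mathcal M_\rho(T)\lesssim h^5$, while $m(-h/2,h/2)=3h^4$. No exponent exceeds $4/5$.

**General costs.** For $d\ge2$ and $p=\ell_0e_1$, take
$$c(x,y)=(y_1-x_1)^2\big(|x-p|^2|x+p|^2-y_2\big),\qquad T(x)=x_1e_1+\eta e_2 .$$
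Then $c(x,T(x))=0$, and as $\eta\downarrow0$,
$$\mathcal M^c_\rho(T)\lesssim\int\big(\eta-|x-p|^2|x+p|^2\big)_+dx\lesssim\eta^{1+d/2}.$$
The uniform measure on $\{\pm p\}$ has gap $4\ell_0^2\eta$. So $2/(d+2)$ cannot be improved for general costs, even with a polynomial cost and affine maps.

### 6.2 Defects in a Thin Tube.

It remains to match the second entry of (6) for $s>2$. We perturb a convex function that is flat along a line.

**The convex part.** Write $x=(t,z)\in\mathbb R\times\mathbb R^{d-1}$ and set $\Phi(x)=|z|^2(A+|x|^{1+a})$, with $\Phi=0$ if $d=1$. Then $\nabla\Phi\in C^s$, because $|z|^2|x|^{1+a}$ is a polynomial if $a=1$, and is otherwise homogeneous of degree $s+1$ and smooth away from $0$. On $\Omega$,
$$\partial_t^2\Phi\ge a|z|^2|x|^{a-1},\qquad|\nabla_z\partial_t\Phi|\lesssim|z||x|^a,\qquad D_z^2\Phi\ge(2A-C)I .$$
For a large fixed $A$, it follows that $D^2\Phi\ge\frac a2|z|^2|x|^{a-1}dt^2+|dz|^2$. With $x'=(t',z')$ and $h=|t'-t|$, this gives
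$$D:=\Phi(x')-\Phi(x)-\nabla\Phi(x)\cdot(x'-x)\gtrsim|z|^2h^2(|x|+h)^{a-1}.$$
Here we use the $dt^2$ term if $|z'-z|\le|z|/2$, and the $|dz|^2$ term otherwise.

**The perturbation.** Let $F_0:\mathbb R\to[-1,0]$ be smooth, equal to $-1$ on $(-\infty,-1]$, to $-t^2$ on $[-\frac12,\frac12]$, and to $0$ on $[1,\infty)$. For $0<\eta\le1/100$, set $F=F_0+\eta\chi$. Then $-1\le F\le\eta$, $F(t)\le0$ for $|t|\ge\sqrt\eta$, and $\int_t^\infty F\le0$ for all $t$.

For $0<\lambda\le\ell_0$ and $0<M\le\lambda^s$, define
$$u(x)=\Phi(x)+M\int_0^tF(\tau/\lambda)\,d\tau,\qquad T=\nabla u .$$
Then $m(0,\ell_0e_1)=\ell_0M\eta$, and
$$G_u(x,x')=-D+M\int_t^{t'}\big(F(t/\lambda)-F(\tau/\lambda)\big)\,d\tau .$$

**The reference gap.** The properties of $F$ give $G_u\le0$ when $|t|\ge\lambda$. When $|t|<\lambda$, splitting the integral at $\pm\lambda$ gives
$$G_u\le\Big[\frac{CM}\lambda\min(h,\lambda)^2-\frac D2\Big]+\Big[M\eta h\,\mathbf 1_{\{|t|\le\lambda\sqrt\eta,\ h\ge\lambda/2\}}-\frac D2\Big].$$
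The first bracket is positive only if $|z|^2(\lambda+|z|)^{a-1}\lesssim M/\lambda$. Since $M\le\lambda^{2+a}$, this forces $|z|\lesssim\lambda$, and then $|z|^2\lesssim M\lambda^{-a}$. In the same way, the second is positive only if $|z|^2\lesssim M\eta h^{-a}$. Summing over dyadic $h$ with $\lambda\lesssim h\lesssim1$, (3) yields
$$\mathcal M_\rho(T)\lesssim M^{(d+1)/2}\Big(\lambda^b+\eta^{(d+2)/2}\lambda\sum_hh^{b-1}\Big).$$

**Choice of parameters.** If $b\le0$, fix $\lambda$ and $\eta$, and let $M\to0$. This excludes exponents above $2/(d+1)$.

If $b>0$, take $M=\lambda^s$ and $\eta=\lambda^{2(b-1)_+/(d+2)}/100$, and let $\lambda\to0$. Then
$$m(0,\ell_0e_1)\asymp\lambda^{s+2(b-1)_+/(d+2)},\qquad\mathcal M_\rho(T)\lesssim\lambda^{(d+1)s/2+b}\log(1/\lambda).$$
This matches (6) and proves the sharpness statement of Theorem 3.2. ∎

**Conclusion.** A small Monge gap under one reference density makes a smooth map nearly optimal for all interior source measures, and we have found the exact exponent of this transfer. We have not treated sources that reach $\partial\Omega$, the sampling error of the gap, or whether the logarithm at $b=0$ is needed.

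## A Proofs

### A.1 On the Non-Gradient Part of $T$

The following lemma is stated in general form because we also apply it after rescaling.

**Lemma A.1.** *Let $O$ be a convex body and $O'\subset\operatorname{int}O$ be compact. Suppose that, on $O$, $T$ is $L$-Lipschitz, $\phi$ is convex, $G_\phi(x,y)\le g(x)$ for all $x,y$, and $\int_Og\le\eta\le L$. Then, with constants depending only on $O$ and $O'$,*
$$\|T-\nabla\phi\|_{L^\infty(O')}\lesssim L,\qquad\|T-\nabla\phi\|_{L^2(O')}^2\lesssim L\eta .$$

*Proof.* Let $Z=\nabla\phi-T$, defined almost everywhere. Convexity and $G_\phi(x+z,x)\le g(x+z)$ give
$$Z(x)\cdot z\le g(x+z)+L|z|^2 .$$
Integrating the positive part over a small fixed ball gives $|Z|\lesssim L$ on $O'$.

So for a small constant $\tau\le1/2$, the map $S(x)=x+\tau Z(x)/L$ sends $O'$ into $O$, and $\tau|Z|^2/(2L)\le g\circ S$. Monotonicity of $\nabla\phi$ gives $|S(x)-S(x')|\ge|x-x'|/2$. Hence $\int_{O'}g\circ S\le2^d\eta$. ∎

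Let $d\ge2$. Multiply $T-\nabla\phi$ by a cutoff supported in $\operatorname{int}\Omega$ and equal to $1$ near $K'$. Write the $L^2$ Helmholtz decomposition of the product as $v-\nabla w$, with $\operatorname{div}v=0$ and $w$ of mean zero on $K'$. Set $P=\phi-w$. By Lemma A.1 and Poincaré's inequality,
$$T=\nabla P+v\ \text{ near }K',\qquad\|v\|_{L^2}+\|w\|_{H^1(K')}\lesssim\sqrt\varepsilon .$$
Near $K'$ we have $\Delta v_j=\sum_i\partial_i(\partial_iT_j-\partial_jT_i)$. Interior Schauder estimates give $\|v\|_{C^{s'}(K')}\lesssim1$ for each noninteger $s'\in(2,s)$. Interpolating with the $L^2$ bound,
$$\|D^kv\|_{L^\infty(K')}\lesssim\varepsilon^{(s'-k)/(2s'+d)},\qquad k=0,1,2.\tag{13}$$

We will also use
$$\frac1\theta\ge\frac{d+1}2+\frac{\min(b_+,1)}s,\quad\text{with strict inequality if }b>1.\tag{14}$$
For $b\le1$ this is immediate from (6). For $b>1$, (6) gives
$$\frac1\theta-\frac{d+1}2=\frac{d+1+b}{(d+2)s+2(b-1)},$$
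which exceeds $1/s$ because $(s-2)(b-1)>0$.

### A.2 On Cycles in Dimension $d\ge3$

We show that $G_P\lesssim\delta$ on $K\times K$, which proves Proposition 3.4. Put $\beta=(5-d)_+/2$ and $r=\delta^{1/(s+1)}$. Since $b\ge(5-d)/2$, (14) gives $\varepsilon\le\delta^\kappa$ with $\kappa=\frac{d+1}2+\frac\beta s$.

**Short segments.** We have
$$G_P(x,y)=T(x)\cdot(y-x)-\int_{[x,y]}T+\int_{[x,y]}v.\tag{15}$$
The number $\kappa-2$ equals $\frac1s$, $\frac{s+1}{2s}$ or $\frac{d-3}2$ for $d=3$, $d=4$ or $d\ge5$ respectively. In each case it exceeds $\frac{d-2}{s+1}$, so $\kappa>\frac{2s+d}{s+1}$. For $s'$ close to $s$, (13) therefore gives $r\|v\|_\infty\lesssim\delta$. By (11), $G_P(x,y)\lesssim\delta$ whenever $|x-y|\le4r$.

**Long segments.** Apply (12) with independent $t_k$, uniform in $I_k$. The first and last pieces are short. It remains to bound $\sum_{k=1}^{n-1}\mathbb E\,G_P(x_k,x_{k+1})$.

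Fix $k$ and let $L=|I_k|\ge r$. By (13) and (15), the Hessian of $z\mapsto G_P(x_k+z,x_{k+1}+z)$ is
$$O\big(L^{1+a}+L\|D^2v\|_\infty\big)=O(L^{1+\alpha})$$
for some fixed $\alpha\in(0,a]$. Let $z$ be uniform in the disc of radius $\sigma$ orthogonal to the segment, where $\sigma^2=\delta L^{-1-\alpha/2}$. Note that $\delta\lesssim\sigma^2\le\sqrt\delta$.

We have $G_P(x,y)\le g(x)+|w(x)|+|w(y)|$. With $X=\varepsilon/(L\sigma^{d-3})$,
$$\mathbb E\,g(x_k+z)\lesssim X/\sigma^2,\qquad\mathbb E|w(x_k+z)|+\mathbb E|w(x_{k+1}+z)|\lesssim\sqrt X .$$
For $d\ge4$, the second bound follows from the embedding $H^1\subset L^{2(d-1)/(d-3)}$ on orthogonal discs of fixed radius, Hölder's inequality in $z$, and Cauchy–Schwarz along the segment. For $d=3$, every finite exponent is allowed in the embedding, and the bound holds with an extra factor $\sigma^{-\iota}$ for any $\iota>0$. Up to that factor,
$$\mathbb E\,G_P(x_k,x_{k+1})\lesssim\delta L^{\alpha/2}+X/\delta+\sqrt X,\qquad X\le\delta^{2+\beta/s}L^{\frac{d-5}2+\frac{\alpha(d-3)}4}.$$

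The terms $\delta L^{\alpha/2}$ sum geometrically to $O(\delta)$. If $d\ge5$, then $X\lesssim\delta^2L^{\alpha/2}$, and so do the other terms. If $d\in\{3,4\}$, then $L\ge r$ gives $X\lesssim\delta^{2+\beta/(s(s+1))}$. The extra power of $\delta$ absorbs both $\sigma^{-\iota}$, for small $\iota$, and the number $n=O(\log(1/\delta))$ of terms. ∎

### A.3 On Cycles in Dimension $d=2$

In the plane $\sqrt\varepsilon$ is much larger than $\delta$, so we can no longer discard $w$. Instead we bound the circulation of $T$ along the whole cycle.

Put $r=\delta^{1/s}\ge\sqrt\delta$ and $V=r\sqrt\delta$. Here $b>1$, and $\operatorname{curl}T=\operatorname{curl}v$. By (14), and by (13) with $k=1$ and $s'>s-1$, there is $\alpha>0$ such that
$$\varepsilon/V\le\delta^{1+\alpha},\qquad V\|\operatorname{curl}T\|_{L^\infty(K')}\lesssim\delta^{1+\alpha}.\tag{16}$$

Fix a constant $A'$. Call a segment $[x,y]\subset K$ *flat* if its length is at most $4r$ and $T(\cdot)\cdot(y-x)$ oscillates by at most $A'\delta$ on it. For a polygonal path $\Gamma$ from $x$ to $y$, define the additive quantity
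$$E(\Gamma)=\phi(x)+\int_\Gamma T-\phi(y).$$
Below, implicit constants and $o(\delta)$ terms may depend on $A'$. They are uniform in $T$ and in the path.

**Lemma A.2.** *Let $\Gamma$ consist of $n$ flat segments. If $\Gamma$ is closed, or if its last segment has length at least $r$, then $|E(\Gamma)|\le n\,o(\delta)$.*

*Proof.* Traverse each segment at constant speed in unit time. To an arc starting at $x_0$, of real duration $k>0$, associate
$$S=(\text{arc}-x_0)\cup\bar B(0,k\sqrt\delta),\qquad\text{size}=\max_{\xi,\zeta\in S}|\det(\xi,\zeta)| .$$
We first prove the following claim: *if the size lies in $[V/2,4V]$, then every subarc has $|E|\le(1+k)\,o(\delta)$.*

*Step 1: normalization.* We have $k^2\delta\le4V$. Moreover $S\subset\bar B(0,4r)$: use the length of the arc if $k\le1$, and $|\xi|k\sqrt\delta\le4V$ if $k\ge1$. Let the columns $\xi_1,\xi_2$ of a matrix $\Lambda$ attain the size. By Cramer's rule, $S\subset\Lambda[-1,1]^2$. On $Q=[-3,3]^2$, set
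$$\tilde T(z)=\Lambda^\top\big(T(x_0+\Lambda z)-T(x_0)\big),\qquad\tilde\phi(z)=\phi(x_0+\Lambda z)-T(x_0)\cdot\Lambda z .$$
For small $\varepsilon$ we have $x_0+\Lambda Q\subset K'$. This change of variables preserves $G_\phi$, $E$, inequality (11), and the oscillation in the definition of flatness.

Let $\Psi(z)=\int_0^1\tilde T(tz)\cdot z\,dt$. By Taylor's formula, both $\tilde T$ and $\Psi$ are within $O(r^{s+1})=O(\delta)$, in $C^1(Q)$, of polynomials of bounded degree. By (16), $\operatorname{curl}\tilde T=\det\Lambda\operatorname{curl}T=o(\delta)$, so $\nabla\Psi=\tilde T+o(\delta)$. Then (11) gives
$$\Psi(z')\ge\Psi(z)+\tilde T(z)\cdot(z'-z)-C\delta\qquad(z,z'\in Q).\tag{17}$$

*Step 2: the Lipschitz constant.* Let $H=\delta+\operatorname{Lip}(\tilde T|_Q)$. Take $z,z'$ on one segment of the transformed arc, and $|\zeta|\le1$. Bound $\Psi(z'+\zeta)$ below by (17) at $z$, and above by expanding at $z'$. This gives
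$$(\tilde T(z)-\tilde T(z'))\cdot\zeta\le\big[\Psi(z')-\Psi(z)-\tilde T(z)\cdot(z'-z)\big]+H|\zeta|^2+C\delta .$$
The bracket is $O(\delta)$ by flatness. Choosing $|\zeta|=\sqrt{\delta/H}$ yields $|\tilde T(z)-\tilde T(z')|\lesssim\sqrt{H\delta}$. The arc has at most $k+2$ pieces and $\tilde T(0)=0$, so $|\tilde T|\lesssim(1+k)\sqrt{H\delta}$ on it.

Each $\xi_i$ comes either from the arc or from the ball of radius $k\sqrt\delta$. In both cases
$$\tilde T(e_i)\cdot e_i\lesssim R:=(1+k)\sqrt{H\delta}+k^2\delta .$$
From (17) we get $\Psi(e_i)\lesssim R$, the lower bound $\Psi\ge-C\delta$, and Jensen's inequality for $\Psi$ up to $C\delta$. Hence $|\Psi|\lesssim R$ on the triangle with vertices $0,e_1,e_2$.

Equivalence of norms on polynomials gives $\|\Psi\|_{C^1(Q)}\lesssim R$, so $|\tilde T|\lesssim R$ on $Q$. A second application gives $H\lesssim R$. Therefore $H\lesssim(1+k)^2\delta$.

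*Step 3: proof of the claim.* By (16), $\int_Qg(x_0+\Lambda z)\,dz\lesssim\delta^{1+\alpha}$. Apply Lemma A.1 with $L\asymp(1+k)^2\delta$, and interpolate its two bounds at $p=2+\alpha$. Since $1+k\lesssim\delta^{-1/2}$,
$$\|\tilde T-\nabla\tilde\phi\|_{L^p([-1,1]^2)}\lesssim(1+k)^{2-2/p}\delta^{1+\alpha/p}\lesssim(1+k)\,\delta^{1+\alpha/(2p)} .$$
By Morrey's inequality, $\Psi-\tilde\phi$ oscillates by at most $(1+k)\,o(\delta)$ on $[-1,1]^2$. The transformed arc has length $O(1+k)$, and $\tilde T-\nabla\Psi=o(\delta)$. The claim follows.

*Step 4: cutting the path.* The size is continuous and nondecreasing in $k$, and tends to $0$ with $k$. Cut $\Gamma$ successively into arcs of size $V/2$, leaving a remainder of smaller size. An arc inside a single segment has size at most $4k^2V$. So each arc we cut either has a vertex in its interior or has $k\ge1/3$. There are thus at most $4n$ arcs, and by the claim they contribute at most $n\,o(\delta)$.

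Suppose the last segment has length at least $r$. Any arc containing it has size at least $V/2$, so the remainder lies inside it. That segment has size in $[V,4V]$, so the claim also bounds the remainder.

If $\Gamma$ is closed, apply the cutting to $M$ laps. The remainder has $k^2\delta\le V$, so its contribution is bounded independently of $M$. Divide by $M$ and let $M\to\infty$. ∎

*Proof of Proposition 3.4 for $d=2$.* Set $A=3C_1+1$, and start from a cycle with $N_0$ points and gain $\Sigma_0$.

**Refining the cycle.** While some edge $[x,y]$ contains a point $z$ with $(T(z)-T(x))\cdot(y-z)>A\delta$, insert $z$. Each insertion raises the gain by more than $A\delta$ and leaves $\oint T$ unchanged. By (11), the gain with $N$ points is at most $\oint T+C_1\delta N$. So the process stops, at a cycle with $N$ points and gain
$$\Sigma\ge\Sigma_0+A\delta(N-N_0).$$

Take an edge of this cycle, with $\ell$ and $f$ as in the proof of Lemma 3.3. That lemma and the stopping rule give
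$$-C\delta/t\le f(t)-f(0)\le A\delta/(\ell-t)\qquad(0<t<\ell).$$
Let $\ell'=\min(\ell,4r)$. Then $f$ oscillates by $O(\delta/\ell')$ on the middle thirds of $[0,\ell']$ and $[\ell-\ell',\ell]$. On each of these two intervals, $f$ is within $O(r^s)=O(\delta)$ of a polynomial of bounded degree, so the oscillation bound extends to the whole interval. Thus, for a fixed $A'$, all initial and final pieces of length at most $4r$ are flat.

**Bounding the gain.** If $\ell\le4r$, the edge is flat, and $G_\phi(x,y)\le E([x,y])+C_1\delta$ by (11).

If $\ell>4r$, use (12). Average (5), with exponent $2$, over $t\in I_k$ and over normal displacements $|z|\le\sigma=(\varepsilon/|I_k|)^{1/3}$. This provides $t_k\in I_k$ with
$$g(x_k)\lesssim\sigma^2+\frac{\varepsilon}{|I_k|\sigma}=2(\varepsilon/|I_k|)^{2/3}.$$
By (16), $\sum_kg(x_k)\lesssim(\varepsilon/r)^{2/3}=o(\delta)$. Combining (4), (11) and (12),
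$$G_\phi(x,y)\le E([x,x_1])+E([x_n,y])+3C_1\delta+o(\delta).$$

There are at most $2N$ flat segments in these bounds. They form either one closed path, or a family of paths each ending in a segment of length at least $r$. Summing over the edges and applying Lemma A.2 gives
$$\Sigma\le N\big(3C_1\delta+o(\delta)\big)\le A\delta N$$
for small $\varepsilon$. Therefore $\Sigma_0\le A\delta N_0$. ∎
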